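# On the Optimality of Generalization Bounds for Adversarially Trained Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiou, Thomas, Jose and Simeone bounded the excess Rademacher complexity that an adversary causes in a quantum classifier trained on $m$ samples. We determine how far their bounds for classical attacks can be improved, for worst-case data and binary classifiers with arbitrary observables of operator norm at most one. For amplitude embedding of unit vectors in $\mathbb R^d$, let $\eta\le 1/2$ be the largest Euclidean length of a perturbation. For each $\ell_p$ attack with $p>2$ and large $d$, we construct $\Omega(d^2)$ inputs whose adversarial margins are shattered at scale $\Omega(\eta^2)$. For fixed $\eta$ and $m\ge d^2$, their $O(d/\sqrt m)$ bound is therefore optimal up to a constant. Uniform convergence at a small fixed accuracy takes $\Theta(d^2)$ samples, against $\Theta(d)$ without an attack and $O(d\log d)$ for $p\le2$. For $p=\infty$ we find the order of the adversarial Rademacher complexity jointly in $d$, $m$ and $\eta$. For angle embedding under $\ell_\infty$ attacks of radius between $d^{-1/2}$ and $1/2$, the sample complexity also grows by a factor of order $d$, up to a factor $\log d$. This disproves the claim that the increase vanishes in high dimension.

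## I. Introduction

**Context and Motivation:** Adversarial training fits a classifier to the worst perturbation of each training input. Whether the resulting robustness carries over to new inputs is controlled by the adversarial Rademacher complexity (ARC). Georgiou, Thomas, Jose and Simeone [1] bound the ARC of a quantum classifier by its standard Rademacher complexity (RC) plus an excess term. They give no lower bound for attacks on the classical input, and name the non-linearity of the embedding as the obstacle.

**Quantum Classifiers and Quantum Embeddings:** A quantum classifier embeds $x\in\mathbb R^d$ in a state of dimension $d_H$ and measures an observable. The observable has $d_H^2$ parameters, yet only $\Theta(d_H)$ samples are needed when its operator norm is bounded [3].

For amplitude embedding, $d_H\approx d$ and the RC is $O(\sqrt{d/m})$. The excess term of [1] is
$$\mathrm{ARC}-\mathrm{RC}\le O(\eta d/\sqrt m),\qquad \eta=\epsilon\max\{1,d^{1/2-1/p}\},\tag{1}$$
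for unit-norm inputs and $\ell_p$ attacks of radius $\epsilon$. Its proof counts all $d^2$ parameters, so one might expect to save a factor $\sqrt d$. For angle embedding, $d_H=2^d$, and [1] states that the excess vanishes as $d$ grows.

**Research Questions:**

- Can a small perturbation make all $d^2$ parameters statistically visible?
- How does the answer depend on the norm and strength of the attack?
- Does angle embedding avoid the cost?

**Technical Challenges:** Clean inputs can read only $O(d)$ bits from a bounded observable at constant margin. Any further bits must be read by the adversary's own optimization. We make the optimal perturbation a probabilistically checkable proof (PCP) of a stored bit, which the observable verifies. To lose only a constant, the proof must have length linear in the codeword that it reads. The general constant-query PCPs that we know of are superlinear [14, 17], so we construct a linear one for this task.

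| Embedding | Attack | Sample complexity $m_\gamma$ |
|---|---|---|
| Amplitude | none | $\Theta(d)$, known |
| Amplitude | $1\le p\le2$ | $O(d\log d)$ |
| Amplitude | $2<p\le\infty$ | $\Theta(d^2)$ |
| Angle | none | $\Theta(2^d)$, known |
| Angle | $p=\infty$, $d^{-1/2}\le\epsilon\le\frac12$ | $\Omega(d2^d)$ and $O(d2^d\log(2+\epsilon\sqrt d))$ |

*Table I. Number of samples needed to bring the worst-case ARC below a sufficiently small fixed $\gamma$, for large $d$. For amplitude embedding under attack, $p$ and $\eta\in(0,1/2]$ are fixed.*

**Main Contributions:** All results concern worst-case data and the operator-norm unit ball of observables.

- For amplitude embedding with $p>2$, fixed $\eta\le1/2$, large $d$ and $m\ge d^2$, the bound (1) is optimal up to a constant (Theorem 1). The condition $p>2$ is necessary for quadratic sample complexity (Proposition 1).
- For amplitude embedding with $p=\infty$ and $\eta\le1/2$, we determine the worst-case ARC up to absolute constants (Theorem 2). Once $m\ge d^2$ and $\eta^2d$ is large, the worst-case excess is $\Theta(\eta^2d/\sqrt m)$. Thus (1) can be improved by a factor $\eta$ and no more.
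- For angle embedding with $p=\infty$, $d^{-1/2}\le\epsilon\le1/2$, large $d$ and $m\ge d2^d$, the excess can be $\Omega(\sqrt{d2^d/m})$ (Theorem 3). The bound $O((2\epsilon)^d/\sqrt m)$ stated in [1] is therefore false.

**Related Works:** The closest works are [1] and its precursor [2]. The only lower bound in [1] is $\mathrm{ARC}\ge\mathrm{RC}$, for quantum attacks on noisy states. For linear classifiers of unit Euclidean norm, the excess is $O(\eta/\sqrt m)$ [4, 5], so the dimension enters only through $\eta$. The lower bounds for neural networks in [4, 6] are inherited from linear classes. Our factor $d$ persists at fixed $\eta$.

An adversary with $k$ choices increases VC dimension by at most a factor $O(\log k)$ [8], and specially designed classes show unbounded gaps [7]. Feldman [9] used maxima over codewords to obstruct uniform convergence in convex optimization. Here the class and the attack are prescribed, so the code must be enforced by one bounded quadratic form. Robust quadratic classification is known to be computationally hard [10], and PCP verification by quadratic forms appears in work on quantum proofs with non-negative amplitudes [11].

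Our proof system combines the nested codes of Kumar and Mon [12], in the expander version of Cohen and Yankovitz [13], with Dinur's gap amplification [14, 15]. The recursion is in the spirit of Spielman's codes [16].

## II. Quantum Classifiers

A binary classifier outputs the sign of $f_A(x)=\mathrm{Tr}(A\rho(x))$, where $\rho(x)=|\psi(x)\rangle\langle\psi(x)|$ and
$$A\in\mathcal A=\{A=A^\dagger:\|A\|\le1\}.$$
Here $\|A\|$ is the operator norm, so this is the class $r=\infty$, $b=1$ of [1]. The letters $c,C$ denote positive constants that may change between lines and depend only on their subscripts.

*Remark 1:* With one ancilla qubit, every $A\in\mathcal A$ is realized by the traceless involution $\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}$. Our shattering results therefore also hold for an arbitrary unitary followed by a Pauli-$Z$ measurement of one qubit.

### A. Quantum Embedding Schemes

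**Amplitude embedding** sets $\psi(x)=x/\|x\|_2$, padded with zeros, for $d\ge2$. We may take $A$ to be a real symmetric $d\times d$ matrix, so that $f_A(x)=x^\top Ax/\|x\|_2^2$. Clean inputs have unit norm. Perturbed inputs range over the whole attack ball and are normalized by the embedding. On $\|x\|_2\ge1/2$, the gradient and Hessian of $f_A$ have norm at most $C\|A\|$.

**Angle embedding** sets $|\psi(x)\rangle=U(x)|0\rangle=\bigotimes_j(\cos x_j|0\rangle+\sin x_j|1\rangle)$, where $U(x)=\bigotimes_je^{-ix_j\sigma_Y}$. The partial derivatives of $\psi$ are orthonormal, so $f_A$ is $2$-Lipschitz in $\ell_2$.

## III. Generalization Error: Learning-Theoretic Preliminaries

The adversarial margin at an input $x$ with label $y=\pm1$ is
$$h_A(x,y)=\min_{\|x'-x\|_p\le\epsilon}yf_A(x').$$
For a data set $\mathcal D=(x_i,y_i)_{i\le m}$ and independent uniform signs $\sigma_i$, define
$$\mathrm{ARC}(\mathcal D)=\mathbb E_\sigma\sup_{A\in\mathcal A}\frac1m\sum_i\sigma_ih_A(x_i,y_i).$$
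This is the quantity bounded in [1, Theorem 3]. The case $\epsilon=0$ is $\mathrm{RC}(\mathcal D)$. Observables in $\mathcal A$ have Hilbert–Schmidt norm at most $\sqrt{d_H}$, so $\mathrm{RC}(\mathcal D)\le\sqrt{d_H/m}$.

The *sample complexity* $m_\gamma$ is the least integer such that every data set of at least that size has $\mathrm{ARC}\le\gamma$. Labelled points $(x_i,y_i)_{i\le M}$ are *$\gamma$-shattered* if, for each $\sigma\in\{\pm1\}^M$, some $A\in\mathcal A$ has $\sigma_ih_A(x_i,y_i)\ge\gamma$ for all $i$.

**Lemma 1.** *If $M$ points are $\gamma$-shattered, then for every $m$ some data set of size $m$ formed from them has $\mathrm{ARC}\ge\frac\gamma2\min\{1,\sqrt{M/m}\}$.*

*Proof.* For $m\le M$, use distinct points. Otherwise use each point at least $m/(2M)$ times, and choose $A$ to match the sign of each point's Rademacher sum. A sum of $k$ signs has mean absolute value at least $\sqrt{k/2}$. ∎

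## IV. Adversarial Rademacher Complexity under Amplitude Embedding

### A. Lower Bounds

**Theorem 1.** *For each $2<p\le\infty$ there are $c_p,C_p>0$ such that the following hold for amplitude embedding with $d\ge C_p$ and $0<\eta\le1/2$.*

*(a) At least $c_pd^2$ unit vectors, labelled $-1$, are $c_p\eta^2$-shattered.*

*(b) If $\eta^2d\ge C_p$ and $m\ge d^2$, some data set of size $m$ satisfies*
$$\mathrm{ARC}(\mathcal D)-\mathrm{RC}(\mathcal D)\ge c_p\,\eta^2d/\sqrt m .$$

*Proof.* See Appendix C. ∎

An operator-norm net of $\mathcal A$ gives $m_\gamma\le C_\gamma d^2$, so part (a) establishes the quadratic entry of Table I.

The gap is realized by actual classifiers. Take the uniform distribution on the $M$ shattered points, and any training set of size at most $M/2$. Some observable is then robustly correct, with margin $c_p\eta^2$, on every training point, and can be fooled at every other point. Its adversarial training error is zero and its adversarial test error is at least $1/2$.

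*Remark 2:* This limits bounds that hold uniformly over the class, as those of [1] do, and guarantees for an arbitrary minimizer of the adversarial training error. It does not limit every learning rule. For convex Lipschitz losses, Hilbert–Schmidt regularization has expected excess risk $O(\sqrt{d_H/m})$ by [18].

### B. Matching Upper Bounds

**Theorem 2.** *For amplitude embedding with $p=\infty$ and $\eta=\epsilon\sqrt d\le1/2$, every data set satisfies*
$$\mathrm{ARC}(\mathcal D)-\mathrm{RC}(\mathcal D)\le4\eta\sqrt{d/m}+C\eta^2\min\{1,d/\sqrt m\}.\tag2$$
*Moreover, up to absolute constants,*
$$\sup_{|\mathcal D|=m}\mathrm{ARC}(\mathcal D)\asymp\min\{1,\sqrt{d/m}\}+\eta^2\min\{1,d/\sqrt m\}.\tag3$$

*Proof.* See Appendix D. ∎

In the range of Theorem 1(b), the second term of (2) dominates and matches the lower bound. For $m\ge d^2$, formula (3) reads $(1+\eta^2\sqrt d)\sqrt{d/m}$. The attack thus changes the worst-case rate exactly when $\eta\gg d^{-1/4}$.

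### C. Impact of the Attack Norm

**Proposition 1.** *For amplitude embedding with $1\le p\le2$ and $\epsilon\le1/2$, we have $m_\gamma\le C_{p,\gamma}\,d\log d$ for every $\gamma>0$.*

*Proof.* See Appendix E. ∎

For fixed $\eta$, enlarging the attack cube to its circumscribed Euclidean ball therefore *reduces* the sample complexity from quadratic to nearly linear.

## V. Sketch of Proof of Theorem 1

A *system* is a list of constraints on Boolean variables. Each constraint consists of $q$ *slots* and a predicate on their values. Each slot holds a variable, with repetitions allowed. Some variables are designated as the *interface*. The predicates may depend on a parameter $b$, but the placement of variables in slots may not. We write $|\cdot|$ for Hamming weight and $\Delta$ for relative Hamming distance.

**Lemma 2.** *There are absolute constants $q,t\in\mathbb N$ and $\kappa>0$ with the following property. For every power $n$ of $t\ge2$, there are a linear code $\mathcal C\subseteq\mathbb F_2^n$ of dimension at least $n/2$ and a system $\Phi(b)$, $b\in[n]$, with $12n$ constraints and interface $z\in\mathbb F_2^n$, such that for every $u\in\mathcal C$:*

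*(i) if $u_b=1$, some satisfying assignment of $\Phi(b)$ has $z=u$;*

*(ii) if $u_b=0$, every assignment has $|z-u|+\#\{\text{violated constraints}\}\ge\kappa n$.*

*Proof.* See Appendix B. ∎

Take $n$ proportional to $d$. One block of the observable stores $n$ codewords, and hence $\Omega(d^2)$ bits. Random masks keep its operator norm bounded. A clean input names a codeword and a position $b$, and lists the predicates of $\Phi(b)$. It leaves a block of coordinates blank.

For $p>2$, the longest vectors of the $\ell_p$ ball are multiples of sign vectors. Rewarding Euclidean length therefore forces the adversary to write a nearly Boolean assignment in the blank block. The rest of the observable charges for violated constraints and for disagreement with the named codeword. By Lemma 2, the adversary's optimal value reveals the stored bit with a gap of order $\eta^2$.

## VI. Extension to Angle Embedding

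Near any input, angle embedding resembles amplitude embedding on a subspace of dimension $d+1$. There is room for about $2^d/d$ copies of the construction above, each holding about $d^2$ bits.

**Theorem 3.** *For angle embedding with $p=\infty$, $d\ge C$ and $d^{-1/2}\le\epsilon\le1/2$, at least $c\,d2^d$ points are $c$-shattered. For every $m\ge d2^d$, some data set of size $m$ satisfies*
$$\mathrm{ARC}(\mathcal D)-\mathrm{RC}(\mathcal D)\ge c\sqrt{d2^d/m}.$$
*Conversely, $m_\gamma\le C_\gamma\,d2^d\log(2+\epsilon\sqrt d)$ for every $\gamma>0$.*

*Proof.* See Appendix F. ∎

This contradicts the angle-embedding bound of [1, Table I and Proposition 1]. The derivation there treats $U(x)-U(x')$ as the tensor product of the single-qubit differences, which it is not. Changing one angle by $\epsilon$ already moves $\rho(x)$ by $2\sin\epsilon$ in trace norm, for every $d$.

## VII. Conclusion and Future Works

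For bounded observables and worst-case data, $\ell_\infty$ attacks in the ranges of Table I multiply the sample complexity by about $d$ under both embeddings. Our constants are small, and we make no claim about typical data or shallow circuits. It remains to decide whether the logarithms in Proposition 1 and Theorem 3 are necessary, and to find the analogue of (3) for other Schatten classes.

## Appendix A: Preliminary Definitions and Results

We use the contraction inequality, Dudley's integral, the Sauer–Shelah lemma and the following published facts.

**(F1) Expanders** [14, 20]. There is a constant $D$ such that, on any number of vertices, some $D$-regular multigraph with loops has all non-trivial eigenvalues at most $D/2$ in modulus. Any set of $k$ vertices, at most half of the total, then has at least $Dk/4$ outgoing edges.

**(F2) Assignment testers** [14, 19]. There are constants $q\ge3$ and $\alpha>0$ such that every non-empty $S\subseteq\{0,1\}^k$ has a finite system with interface $z\in\{0,1\}^k$ and two properties. Every $z\in S$ extends to a satisfying assignment. Every assignment violates at least a fraction $\alpha\Delta(z,S)$ of the constraints. This fixes $q$. No size bound is needed.

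**(F3) Clipped linear classes** [22]. A $k$-dimensional space of real functions, clipped to $[-B,B]$, has an $L_2(\mu)$ cover of radius $uB$ and size $(C/u)^{Ck}$, for every probability measure $\mu$ and $0<u\le1$.

**(F4) Dual Sudakov inequality** [21]. For any seminorm, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|G\|)^2/u^2)$ balls of radius $u$, where $G$ is standard Gaussian. Apply this to $\max_{\rho\in T}|\mathrm{Tr}A\rho|$, for a finite set $T$ of states. It partitions $\mathcal A$ into at most $\exp(Cd_H\log(2|T|)/u^2)$ cells, on each of which every $\mathrm{Tr}A\rho$, $\rho\in T$, varies by at most $u$.

**(F5) Massart's lemma.** If $\mathcal A$ is partitioned into $N$ cells, on each of which every $h_A(x_i,y_i)$ varies by at most $u$, then $\mathrm{ARC}\le u+\sqrt{2\log N/m}$.

## Appendix B: Proof of Lemma 2

### 1. Gap amplification

We need Dinur's amplification in a form that preserves the interface and keeps the slots independent of $b$. We include a proof along the lines of [14, 15].

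**Lemma 3.** *There is an absolute integer $C_1\ge2$ with the following property. Let $\Phi(b)$ have $12n$ constraints and $n$ interface variables, each occupying some slot. Then some system $\Phi'(b)$ with at most $C_1n$ constraints and $n$ interface variables satisfies, for every $b$:*

*(a) every interface value that extends to a satisfying assignment of $\Phi(b)$ does so for $\Phi'(b)$;*

*(b) if an assignment with interface $z$ violates a fraction $\beta\le1/C_1$ of $\Phi'(b)$, then some assignment with interface $\tilde z$, where $\Delta(z,\tilde z)\le C_1\beta$, violates at most a fraction $\beta/16$ of $\Phi(b)$.*

*Proof.* **Step 1: A constraint graph.** The vertices are the $N=12n$ constraints. A label in $\{0,1\}^q$ assigns values to the slots of a vertex. For each variable, place an expander on its slots. Each of its edges joins the corresponding vertices and requires the two slots to agree. Place one more expander on all vertices, with each edge requiring both labels to satisfy their predicates.

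The graph is $(q+1)D$-regular. Its transition matrix $P$ has norm at most $\lambda=1-1/(2q+2)$ on functions of mean zero.

Suppose a labelling violates a fraction $\varphi$ of the directed edges. Give each variable the majority value of its slots. By (F1), at most $4(q+1)\varphi N$ slots are in a minority. At most $(q+1)\varphi N$ labels fail their predicates. The majority assignment thus violates at most a fraction $5(q+1)\varphi$ of $\Phi(b)$.

**Step 2: Powering.** Fix an integer $R$. Each vertex now holds an *opinion*, consisting of a label for every vertex at distance less than $R$. There are two kinds of tests.

- A *walk test* picks $\ell$ uniformly in $\{1,\dots,2R-1\}$ and a stationary walk $v_0,\dots,v_\ell$. Call $k$ admissible if $0\le k<R$ and $0\le\ell-k-1<R$. The test fails if, for some admissible $k$, the label that $v_0$ gives $v_k$ and the label that $v_\ell$ gives $v_{k+1}$ violate the edge traversed.
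- For each interface variable $z_j$, fix one of its slots. For each vertex with an opinion on that slot, an *interface test* compares the opinion with $z_j$.

Each kind is a uniform choice from a list of size at most $C_Rn$. Let $\beta_1,\beta_2$ be their failure probabilities.

Label each vertex $v$ by the most likely opinion about $v$ at the end of a walk from $v$ whose length is uniform in $\{0,\dots,R-1\}$. This label has probability at least $2^{-q}$. Call an edge bad if this labelling violates it, and let $\varphi$ be the fraction of bad edges.

Let $Z$ count the admissible $k$ for which the edge is bad and both opinions agree with the labelling. The walk test fails when $Z>0$. As $(\ell,k)$ varies, $(k,\ell-k-1)$ runs once through $\{0,\dots,R-1\}^2$. Given the edge, the two remaining parts of the walk are independent walks from its endpoints. Hence
$$\mathbb EZ\ge4^{-q}\varphi R^2/(2R-1).$$
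Let $g(v)$ be the fraction of bad edges at $v$. Two steps with $j$ steps between them are both bad with probability $\langle g,P^jg\rangle\le\varphi^2+\lambda^j\varphi$. Therefore $\mathbb EZ^2\le C(R\varphi+R^2\varphi^2)$, and Cauchy–Schwarz gives
$$\beta_1\ge c_0R\varphi/(1+R\varphi),$$
with $c_0$ independent of $R$. If $\beta_1\le c_0/2$, it follows that $\varphi\le2\beta_1/(c_0R)$.

Let $\tilde z$ be the interface of the majority assignment of this labelling. If $\tilde z_j\ne z_j$, then either the chosen slot is in a minority or an interface test for $j$ fails. Thus $\Delta(z,\tilde z)\le C\varphi+C_R\beta_2$.

**Step 3: Return to Boolean constraints.** Name opinions by elements of a set $\Omega$, disjoint from $\{0,1\}$, whose size depends only on $R$. Each test is a relation $\Gamma\subseteq\Omega\times\Omega$ or $\Gamma\subseteq\Omega\times\{0,1\}$. Encode all opinions, both bits and all such relations by distinct words $E(\cdot)$ of a first-order Reed–Muller code, which has relative distance $1/2$. Encode the two bits by the two constant words. Put
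$$S=\{(E(o),E(o'),E(\Gamma)):(o,o')\in\Gamma\}.$$

Give each vertex a block of Boolean variables. Replace each test by the system (F2) for $S$, with fresh auxiliary variables and with the third block fixed to $E(\Gamma)$. In an interface test, fill the second block with copies of $z_j$. Slots whose values have been fixed can hold a dummy variable, so $b$ affects only predicates. Repeat the smaller of the two lists until each kind makes up at least a third of the total. The result is $\Phi'(b)$. It has at most $C_Rn$ constraints and satisfies (a).

Decode each vertex block to a nearest encoded opinion. If the decoded values fail a test, then every element of $S$ differs from its three blocks in at least a quarter of one block. At least a fraction $\alpha/12$ of that test's constraints then fail. Hence $\beta_1,\beta_2\le36\beta/\alpha$, with a constant independent of $R$. Choosing first $R$ and then $C_1$ large proves (b). ∎

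### 2. Sparse parity checks

**Lemma 4.** *For $n\ge1$ and $0<\varrho\le1$, some binary matrix $H$ with $n$ columns, at most $\varrho n$ rows and at most five ones per column satisfies $|He|\ge|e|$ whenever $|e|\le10^{-5}\varrho^2n$.*

*Proof.* If $10^{-5}\varrho^2n<1$, take no rows. Otherwise take $k=\lfloor\varrho n\rfloor\ge\varrho n/2$ rows, and let each column be a sum of five independent uniform basis vectors.

Consider $s$ columns. If fewer than $2s$ of their $5s$ choices repeat an earlier choice, then more than $s$ rows are chosen exactly once. The probability that this condition fails for some $s$ columns is at most
$$\binom ns\binom{5s}{2s}(5s/k)^{2s}\le(800\,\mathrm e\,ns/k^2)^s\le10^{-s}$$
for $s\le10^{-5}\varrho^2n$. These probabilities sum to less than one. ∎

### 3. The recursion

Let $t=C_1$ and $n=t^L$. For $0\le i\le L$, set
$$n_i=n/t^i,\qquad \varrho_i=2^{-i-2},\qquad\delta_i=10^{-5}\varrho_i^2,\qquad\gamma_i=\delta_i/(64t).$$
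Let $H_i$ be given by Lemma 4 for $(n_i,\varrho_i)$. Define $\mathcal C_L=\mathbb F_2$ and
$$\mathcal C_i=\{u\in(\mathcal C_{i+1})^t:H_iu=0\}.$$
The code $\mathcal C=\mathcal C_0$ is cut out by at most $n\sum_i\varrho_i\le n/2$ equations.

We construct systems $\Phi_i(b)$, $b\in[n_i]$, with $12n_i$ constraints and $n_i$ interface variables, each occupying a slot. For $u\in\mathcal C_i$ they will satisfy (i) and

> (ii′) if $u_b=0$ and $\Delta(z,u)\le\delta_i$, every assignment with interface $z$ violates at least a fraction $\gamma_i$ of the constraints.

The case $i=0$ gives Lemma 2 with $\kappa=\min\{\delta_0,12\gamma_0\}$.

For $i=L$, take twelve copies of the constraint $z=1$. For $i<L$, let $b$ be position $b'$ of block $k\in[t]$. Apply Lemma 3 to $\Phi_{i+1}$, obtaining $\Phi'$ with interface $z'$. The system $\Phi_i(b)$ has a new interface $z$ and three groups of constraints.

1. Check each row of $H_iz=0$ by a chain of partial sums. This takes at most $5n_i$ constraints.
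2. For every block and every position $j$ in it, place a constraint on that coordinate of $z$ and on $z'_j$. It requires equality in block $k$ and is trivial otherwise. This takes $n_i$ constraints.
3. Repeat the list $\Phi'(b')$, whose size is at most $C_1n_{i+1}=n_i$, until it has between $3n_i$ and $6n_i$ constraints.

Pad with trivial constraints to $12n_i$. The slots do not depend on $b$, and (i) follows by induction.

For (ii′), suppose that fewer than $12\gamma_in_i$ constraints fail. Since $\Delta(z,u)\le\delta_i$, Lemma 4 gives $|z-u|\le|H_iz|$, which is at most the number of failures in group 1. Adding the failures in group 2 gives $\Delta(z',u')\le12t\gamma_i$, where $u'\in\mathcal C_{i+1}$ is block $k$ of $u$.

The violated fraction of $\Phi'(b')$ is less than $4\gamma_i\le1/C_1$. By Lemma 3, some assignment violates less than a fraction $\gamma_i/4=\gamma_{i+1}$ of $\Phi_{i+1}(b')$. Its interface is within $12t\gamma_i+4t\gamma_i=\delta_{i+1}$ of $u'$. As $u'_{b'}=0$, this contradicts (ii′) at level $i+1$. ∎

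## Appendix C: Proof of Theorem 1

### 1. Quadratic forms on the Boolean cube

**Lemma 5.** *There are absolute constants $\gamma_*,v_*\in(0,1]$ with the following property. Let $n\ge t$ be a power of $t$, and let $W=(1+12\cdot2^q)n$. There are $M\ge n^2/5$ unit vectors $v_i\in\mathbb R^{2W}$, each with first coordinate $v_*$, such that for every $\sigma\in\{\pm1\}^M$ some quadratic form $Q$ on $\mathbb R^{2W}\times\mathbb R^W$ of operator norm at most one satisfies*
$$\sigma_i\max_{\omega\in\{\pm W^{-1/2}\}^W}Q(v_i,\omega)\ge\gamma_*\quad\text{for all }i.$$

*Proof.* **Step 1: A penalty for one codeword.** Use $W$ bits: a vector $z\in\{0,1\}^n$, and a bit $s_{e,a}$ for each constraint $e$ of $\Phi(b)$ and each $a\in\{0,1\}^q$. Let the real vector $\xi$ have an entry $\sum_aa_ls_{e,a}$ for slot $l$ of each constraint $e$, and an entry $z_j$ for each interface variable. Let $\Pi$ be the orthogonal projection that averages the entries belonging to each variable. Define
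$$P=\sum_e\Big(1-\sum_as_{e,a}\Big)^2+\|\xi-\Pi\xi\|_2^2+\sum_{e\text{ rejects }a}s_{e,a}+|z-u|.$$

If $u_b=1$, then $\min P=0$. If $u_b=0$, assign to each variable a bit nearest to the average of its entries. A Boolean entry that differs from this bit contributes at least $1/4$ to the second term.

Every violated constraint either fails to select exactly one $a$, selects a rejected $a$, or has such an entry. Every interface variable whose assigned bit differs from $u_j$ either has such an entry $z_j$ or has $z_j\ne u_j$. These contributions are disjoint, so Lemma 2 gives $P\ge\kappa n/4$.

**Step 2: Many codewords.** Choose $J\subseteq[n]$ with $|J|\ge n/2$ on which $\mathcal C$ takes all values. For each $\sigma\in\{\pm1\}^{[n]\times J}$, fix codewords $u_1,\dots,u_n$ such that $u_{kb}=1$ exactly when $\sigma_{kb}=1$, for $b\in J$. Given masks $r_1,\dots,r_n\in\mathbb F_2^n$, put $X_{kj}=(-1)^{u_{kj}+r_{kj}}$.

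For uniform masks, $X$ is a uniform sign matrix, so $\|X\|\le C\sqrt n$ with probability at least $1/2$. Fix masks for which this bound holds for at least half of all $\sigma$. By Sauer–Shelah, these patterns take all values on some set of $M=\lfloor n|J|/2\rfloor\ge n^2/5$ pairs $(k,b)$. We use only those pairs and patterns.

Let $P_{kb}$ be the penalty with $u=u_k\oplus r_k$, after shifting the interface by $r_k$ inside the predicates of $\Phi(b)$. Its minimum is $0$ if $\sigma_{kb}=1$, and at least $\kappa n/4$ otherwise.

**Step 3: One quadratic form.** Substitute $\omega=(\mathbf 1-2(z,s))/\sqrt W$. With $e_k$ the $k$-th basis vector and $Y=[X\;\,0]/(2\sqrt W)$, we obtain
$$P_{kb}/W=\omega^\top B\omega+l_{kb}^\top\omega+c_{kb}-e_k^\top Y\omega .$$
The matrix $B$ is independent of $k$ and $b$, because the slots are. Only $Y$ depends on $\sigma$. The map $(z,s)\mapsto\xi$ is block diagonal with blocks of bounded size, so $\|B\|$, $\|l_{kb}\|_2$, $|c_{kb}|$ and $\|Y\|$ are bounded by an absolute constant.

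Put $v_{kb}=(1,c_{kb},l_{kb},e_k)$ and $\gamma'=\kappa n/(8W)$. In the same four blocks, define
$$Q(v,\omega)=\gamma'(v^{(1)})^2-v^{(1)}v^{(2)}-(v^{(3)})^\top\omega+(v^{(4)})^\top Y\omega-\omega^\top B\omega.$$
Then $Q(v_{kb},\omega)=\gamma'-P_{kb}/W$, so $\sigma_{kb}\max_\omega Q(v_{kb},\omega)\ge\gamma'$. Pad the $v_{kb}$ to dimension $2W$ with coordinates ignored by $Q$, so that their norms equal one absolute constant. Rescaling $v$ and $Q$ by absolute constants finishes the proof. ∎

### 2. From the cube to the attack ball

Let $\omega\in\mathbb R^W$ satisfy $\|\omega\|_p\le W^{1/p-1/2}$, and let $s$ be its Euclidean distance to $\{\pm W^{-1/2}\}^W$. We claim that
$$1-\|\omega\|_2^2\ge(1-2/p)s^2.\tag4$$
For $p<\infty$ and $a\ge0$, Bernoulli's inequality gives
$$a^p\ge(p-1)a^2-(p-2)a=1+\tfrac p2(a^2-1)+(\tfrac p2-1)(a-1)^2 .$$
Averaging over $a=\sqrt W|\omega_j|$ yields (4). For $p=\infty$, use $(1-a)^2\le1-a^2$ on $[0,1]$.

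Set $\Lambda=9/(\gamma_*(1-2/p))$ and
$$F(v,\omega)=Q(v,\omega)+\Lambda\big(\|\omega\|_2^2-(v^{(1)}/v_*)^2\big).$$
This form has norm at most $\Lambda'=1+\Lambda/v_*^2$. If $\sigma_i=1$, some vertex $\omega$ of the cube has $F(v_i,\omega)\ge\gamma_*$. If $\sigma_i=-1$, rounding to the cube and (4) show that every $\omega$ in the ball has
$$F(v_i,\omega)\le-\gamma_*+3s-9s^2/\gamma_*\le-3\gamma_*/4 .$$
Put $K=32\Lambda'/\gamma_*$. Moving $v_i$ by at most $2/K$ changes $F$ by at most $8\Lambda'/K=\gamma_*/4$.

Choose $a_p\le1/4$ with $Ka_p^{1/2-1/p}\le1$. Take the largest $n$ in Lemma 5 for which $W\le a_pd$. For large $d$ we have $W\ge a_pd/t$, so $M\ge c_pd^2$. The number $\zeta=\epsilon W^{1/2-1/p}$ lies between $c_p\eta$ and $\eta/K$. Define the inputs
$$x_i=\big(\sqrt{1-K^2\zeta^2},\;K\zeta v_i,\;0,\;0\big)\in\mathbb R\times\mathbb R^{2W}\times\mathbb R^W\times\mathbb R^{d-3W-1}.$$
In the same blocks, define $A$ by $x^\top Ax=F(x^{(2)}/K,x^{(3)})/\Lambda'$. Then $\|A\|\le1$.

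Any perturbation $x'$ of $x_i$ has second block $K\zeta v$ with $\|v-v_i\|_2\le2/K$, and third block $\zeta\omega$ with $\|\omega\|_p\le W^{1/p-1/2}$. Every vertex $\omega$ of the cube is attainable with $v=v_i$. Moreover,
$$f_A(x')=\frac{\zeta^2F(v,\omega)}{\Lambda'\|x'\|_2^2},\qquad \|x'\|_2\le\tfrac32 .$$
Hence $\sigma_i\max_{x'}f_A(x')\ge2\zeta^2\gamma_*/(9\Lambda')\ge c_p\eta^2$. Since $h_A(x_i,-1)=-\max_{x'}f_A(x')$ and $\sigma$ is arbitrary, this proves (a).

For (b), take the data set of Lemma 1. Its RC is $\frac1m\mathbb E\|\sum_i\sigma_ix_ix_i^\top\|_1$, in trace norm. Split the matrix according to the first two blocks, and use Cauchy–Schwarz and $K\zeta\le\eta\le1/2$. This gives
$$\mathrm{RC}\le(1+2K\zeta+K^2\zeta^2\sqrt d)/\sqrt m\le(2+\eta^2\sqrt d)/\sqrt m .$$
For $m\ge d^2$, Lemma 1 gives $\mathrm{ARC}\ge c_p\eta^2d/\sqrt m$. Once $\eta^2d\ge C_p$, this is at least twice the bound on the RC. ∎

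## Appendix D: Proof of Theorem 2

**Step 1: Decomposition.** For an example $(x,y)$, write
$$yf_A(x+\delta)=yf_A(x)+g^\top\delta+r(\delta),\qquad g=2y(Ax-f_A(x)x).$$
Both $g$ and $r$ are linear in $A$. On the cube $\|\delta\|_\infty\le\epsilon$, the Hessian bound gives $|r|\le C\|A\|\eta^2$ and $\|\nabla r\|_2\le C\|A\|\eta$. Thus
$$h_A=yf_A(x)-\epsilon\|g\|_1+E_A,\qquad E_A=\min_{\|\delta\|_\infty\le\epsilon}\Big[r(\delta)+\sum_j(\epsilon|g_j|+g_j\delta_j)\Big],$$
and $|E_A|\le C\eta^2$. The first term contributes the RC.

**Step 2: The gradient term.** Apply contraction to each coordinate $j$. Using $\|Ae_j\|_2\le1$ and $\|A\|_{\rm HS}\le\sqrt d$, we get
$$\mathbb E\sup_A\sum_i\sigma_i|g_{ij}|\le2\sqrt m+2\Big(d\sum_ix_{ij}^2\Big)^{1/2}.$$
The sum over $j$ is at most $4d\sqrt m$. This term therefore contributes at most $4\epsilon d/\sqrt m=4\eta\sqrt{d/m}$.

**Step 3: The remainder.** Fix $0<u\le1$. Let $\bar g$ be $g$ clipped coordinatewise to $[-\epsilon/u,\epsilon/u]$, and define $\bar E_A\le E_A$ using $\bar g$.

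Take a minimizer for $\bar E_A$ and move each clipped coordinate to $-\epsilon\,\mathrm{sgn}(g_j)$. Its displacement $w$ satisfies $\|w\|_2^2\le2\epsilon\|w\|_1$. Hence
$$E_A-\bar E_A\le C\eta\|w\|_2-(\epsilon/u)\|w\|_1\le C\eta\|w\|_2-\|w\|_2^2/(2u)\le Cu\eta^2 .$$
For two observables, it follows that
$$|E_A-E_{A'}|\le C\eta^2(u+\|A-A'\|)+2\epsilon\|\bar g-\bar g'\|_1 .$$

The functions $(i,j)\mapsto g_{ij}$ lie in a space of dimension at most $d^2$. By (F3) and a volume bound, $\mathcal A$ splits into $(C/u)^{Cd^2}$ cells with two properties. Within a cell, $\|A-A'\|\le u$, and $\bar g-\bar g'$ has root mean square at most $u\epsilon$ over $(i,j)$.

Since $\epsilon^2d=\eta^2$, the difference $E_A-E_{A'}$ then has root mean square at most $Cu\eta^2$ on $\mathcal D$. Dudley's integral bounds the contribution of $E_A$ by
$$\frac{C\eta^2}{\sqrt m}\int_0^1\sqrt{d^2\log(C/u)}\,du\le\frac{C\eta^2d}{\sqrt m}.$$
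The contribution is also at most $C\eta^2$. This proves (2) and, since $\mathrm{ARC}\le1$, the upper bound in (3).

**Step 4: The lower bound.** Any perturbation of a basis vector retains squared overlap at least $3/4$ with it. Diagonal sign matrices therefore $\frac12$-shatter the $d$ basis vectors, and Lemma 1 gives the first term of (3). Theorem 1(a) and Lemma 1 give the second term for large $d$. For bounded $d$, the first term dominates up to a constant. ∎

## Appendix E: Proof of Proposition 1

Fix $0<u\le1$. By (F5), it suffices to partition $\mathcal A$ into $\exp(C_{p,u}d\log(2md))$ cells on which every $h_A(x_i,y_i)$ varies by at most $Cu$.

Let $p<2$. A vector of the unit $\ell_p$ ball is within Euclidean distance $k^{1/2-1/p}$ of its restriction to its $k$ largest coordinates. Each attack ball therefore has a Euclidean $u$-net of size $d^{C_{p,u}}$. Apply (F4) to the states of all these nets, and use that $f_A$ is $C$-Lipschitz on each ball.

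Let $p=2$. Round the eigenvalues of $A$ toward zero to multiples of $u$, which changes $h_A$ by at most $u$. Write the result as $\sum_{k\in S}ku\,\Pi_k$, with non-zero spectral projections $\Pi_k$ and $|S|\le3/u$. Put $z_k=\|\Pi_kx\|_2$. The adversarial margin of the rounded observable equals
$$\min_{z'\in\mathbb R^S:\ \|z'-z\|_2\le\epsilon}\ y\sum_kku\,(z'_k)^2/\|z'\|_2^2 .$$
Indeed, $x'\mapsto(\|\Pi_kx'\|_2)_k$ is a contraction. Conversely, each $z'$ is attained using a unit vector in the range of $\Pi_k$, parallel to $\Pi_kx$ when this is non-zero.

For fixed $S$, this minimum is $C$-Lipschitz in the unit vector $z$. Classify $A$ by $S$ and by the cell of each $\Pi_k$ in (F4), at accuracy $u^3$ on the $m$ clean states. Within a class, each $z_k$ varies by at most $u^{3/2}$, so $z$ varies by at most $\sqrt3u$. This is the required partition. ∎

## Appendix F: Proof of Theorem 3

**Step 1: A local construction.** Apply Theorem 1 in dimension $d'=\lfloor d/2\rfloor$, with $p=\infty$ and radius $\epsilon'=1/(2\sqrt{d'})$. It gives at least $cd^2$ cubes $B_i=\prod_j[a_{ij},b_{ij}]$ of side $2\epsilon'$, on which $1/2\le\|\xi\|_2\le3/2$. For each $\sigma$, some $A_\sigma$ of norm at most one satisfies
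$$\sigma_i\max_{\xi\in B_i}\xi^\top A_\sigma\xi\ge\gamma_1,$$
where $\gamma_1>0$ is absolute.

Split the angles into $x^+,x^-\in\mathbb R^{d'}$ and at most one spare angle. For a small constant $s\le1/20$, put $\xi^\pm=\tan(x^\pm)/s$ coordinatewise. Define an attack cube $\tilde B_i$ by
$$x_j^+\in\arctan(sa_{ij})+[0,2\epsilon],\qquad x_j^-\in\arctan(sb_{ij})-[0,2\epsilon],$$
with the spare angle in $[0,2\epsilon]$. Since $\epsilon\ge s\epsilon'$, it contains every point with $\xi^+=\xi^-\in B_i$ and spare angle zero. All the $\tilde B_i$ lie in one cube $\mathcal B\subset(-\pi/2,\pi/2)^d$ of side $1.2$.

The amplitude of $\psi(x)$ on the $j$-th basis state of Hamming weight one is $\tan x_j\prod_l\cos x_l$. Set $\Lambda=1+3/\gamma_1$. Some observable $O_\sigma$ of norm at most one, supported on these states, therefore has
$$f_{O_\sigma}(x)=\frac{s^2\prod_l\cos^2x_l}{1+2\Lambda}\Big((\xi^+)^\top A_\sigma\xi^+-\Lambda\|\xi^+-\xi^-\|_2^2\Big).$$

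On $\tilde B_i$ we have $\xi^+_j\ge a_{ij}$ and $\xi^-_j\le b_{ij}$. Thus $\xi^+$ is within distance $\varrho=\|\xi^+-\xi^-\|_2$ of $B_i$. If $\sigma_i=-1$, the bracket is at most $-\gamma_1+3\varrho+\varrho^2-\Lambda\varrho^2\le0$. If $\sigma_i=1$, it is at least $\gamma_1$ at a point with $\sum_l\sin^2x_l\le4.5s^2$.

Let $\Pi$ project onto Hamming weight at most one, and put $\nu=f_\Pi$. At the point just found, $\prod_l\cos^2x_l\ge1/2$ and $\nu\ge1-11s^4$. Fix $s$ small. Then $S_\sigma=\Pi+O_\sigma$ satisfies $0\preceq S_\sigma\preceq2\Pi$ and, for an absolute $\gamma_2\in(0,1]$,
$$\max_{\tilde B_i}f_{S_\sigma}\ge1+\gamma_2\ \text{ if }\sigma_i=1,\qquad\max_{\tilde B_i}f_{S_\sigma}\le1\ \text{ if }\sigma_i=-1.\tag5$$

**Step 2: Many translates.** Let $\chi=\gamma_2/64$ and $T=\lfloor\chi2^d/(d+1)\rfloor$. Choose $\theta_1,\dots,\theta_T$ independently and uniformly in $[0,\pi)^d$. Call $k$ *good* if
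$$\sum_{l\ne k}\nu(x+\theta_k-\theta_l)\le8\chi\quad\text{for all }x\in\mathcal B.$$
We show that each $k$ is good with probability $1-o(1)$. Condition on $\theta_k$.

For an interval $J$ of length $1.2$ and a uniform angle $\theta$, the quantity $\mathbb E\sup_{x\in J}\cos^{2a}(x+\theta)$ tends to $1.2/\pi<0.4$ as $a\to\infty$. Fix an integer $a$ that makes it at most $0.4$. We also have $\nu(x)\le\sum_j\prod_{j'\ne j}\cos^2x_{j'}$. By Markov's inequality, the probability that some summand exceeds $d^{-3}$ somewhere on $\mathcal B$ is at most $Td^{4a+1}0.4^{d-1}=o(1)$.

For fixed $x$, the summands are independent, and each has mean $(d+1)2^{-d}$. After truncation at $d^{-3}$, their sum exceeds $6\chi$ with probability at most $2^{-6\chi d^3}$, by Chernoff's bound. Take a union bound over a Euclidean net of $\mathcal B$ with mesh $\chi2^{-d}$ and size $e^{O(d^2)}$. The sum is $2^{d+1}$-Lipschitz, so the claim follows.

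Fix translates of which at least $T/2$ are good, and discard the others.

**Step 3: One bounded observable.** Given a pattern $\sigma^k$ for each good $k$, define
$$S_k=U(\theta_k)S_{\sigma^k}U(\theta_k)^\dagger,\qquad S=\sum_kS_k,\qquad G=S(KI+S)^{-1},\qquad K=8/\gamma_2 .$$
Then $0\preceq G\preceq I$. The function $a\mapsto a/(K+a)$ is operator monotone, and $S\succeq S_k$ with $\|S_k\|\le2$. Therefore
$$S_k/(K+2)\preceq G\preceq S/K .$$

Since $U(\theta)\psi(x)=\psi(x+\theta)$, the other translates add at most $16\chi=\gamma_2/4$ to $f_S$ on $\theta_k+\mathcal B$. By (5), the maximum of $f_G$ on $\theta_k+\tilde B_i$ is at most $(1+\gamma_2/4)/K$ if $\sigma_i^k=-1$. If $\sigma_i^k=1$, it is at least $(1+\gamma_2)/(K+2)\ge(1+\gamma_2/2)/K$.

The observables $G-\frac{1+3\gamma_2/8}{K}I$ belong to $\mathcal A$. They shatter the centres of these cubes, labelled $-1$, with margin $\gamma_2/(8K)$. There are at least $cd^2T/2\ge c'd2^d$ centres. Lemma 1 and $\mathrm{RC}\le\sqrt{2^d/m}$ give the stated excess for large $d$.

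**Step 4: The upper bound.** An attack cube has a Euclidean $u$-net of size at most $(1+\epsilon\sqrt d/u)^d$. Applying (F4) and (F5) to these nets gives
$$\mathrm{ARC}\le Cu+\frac Cu\sqrt{\frac{2^d\big(\log(2m)+d\log(1+\epsilon\sqrt d/u)\big)}m}.$$
Taking $u$ to be a small multiple of $\gamma$ proves the bound on $m_\gamma$. ∎
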